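# When Vanishing Bonuses Overturn Backward Induction in Finitely Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the backward induction solution of a finitely repeated game survives a small change in payoffs. The stage game is finite and has a unique Nash equilibrium, so the only subgame-perfect equilibrium (SPE) of the $T$-round game repeats it. We add a history-dependent terminal bonus that changes each player's *total* payoff by at most $\varepsilon$.

For 2-player games we prove a dichotomy. If each player can guarantee her equilibrium payoff in the game restricted to the equilibrium supports, then SPE play stays within $O(\varepsilon)$ of the stage equilibrium, uniformly in $T$. Otherwise, every interior point of the feasible and individually rational set is, for all large $T$, the average payoff of the *unique* SPE under a suitable bonus that is exponentially small in $T$.

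For three or more players, outside a null set of stage games, the solution is stable if and only if the stage equilibrium is pure. If it is mixed, arbitrarily small bonuses support all these interior payoffs in long games, and the SPE can be made unique when at least three players randomize. Players observe only realized actions, and there is no public randomization.

## 1 Introduction

We study how the SPEs of a finitely repeated game respond to a very small change in total payoffs. Yang and Rinard [26] say that *local suboptimality* occurs when an SPE prescribes, at some history, a profile that is not a Nash equilibrium (NE) of the stage game. They determine the 2-player stage games in which it can occur, and they show that mixed strategies create threats that pure strategies cannot. The standard examples in which it cannot occur are the games with a unique NE. For these, backward induction leaves a single SPE, which repeats the NE in every round.

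We ask how reliable this prediction is. Suppose that after the last round each player receives a bonus that depends on the history and lies in $[-\varepsilon,\varepsilon]$. The bound does not grow with the number of rounds, and it is negligible compared with the stakes of a single round. The bonus may represent an error in the description of preferences, or a payment by a designer with a tiny budget. In the prisoner's dilemma it has no effect on play.

**Question 1.** For which stage games with a unique NE does a small bonus cause only a small change in SPE play, however long the game is?

**Question 2.** In the remaining games, which outcomes can a small bonus produce? Can it make them the only equilibrium outcome, and how small can it be?

### 1.1 Summary of Results

All results concern finite stage games with a unique NE and at least two actions per player.

**A Sufficient and Necessary Condition for 2-Player Games.** Call a player *secure* if she can guarantee her NE payoff when both players are confined to their equilibrium supports. If both players are secure, small bonuses have uniformly small effects. If either is not, then in a long game an arbitrarily small bonus can impose any given finite sequence of opening moves. It can also impose any average payoff in the interior of the feasible and individually rational set. In both cases the perturbed game has exactly one SPE (Theorem 2). The backward induction outcome is thus replaced by the chosen one. No genericity assumption is needed.

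**The Size of the Bonus.** In the unstable 2-player games, the smallest bonus that induces a pure action profile has order exactly $\rho^{-T}$. Here $\rho>1$ is computed from the NE by solving two linear systems. Exponentially small bonuses also suffice for the payoff targets (Theorem 3).

**Generalization to $n$-Player Games.** For $n\ge3$, outside a closed null set of games, only pure equilibria are stable. If the NE is mixed, arbitrarily small bonuses support every opening and every interior feasible and individually rational payoff in long games. If at least three players randomize, the SPE can again be made unique (Theorem 4).

## 2 The Model

A stage game $G$ has $n\ge2$ players, finite action sets $A_i$ with $|A_i|\ge2$, and a payoff function $u:A\to\mathbb R^n$, where $A=\prod_iA_i$. We identify games on $A$ with their payoff functions. Functions on $A$ are extended multilinearly to mixed strategies and to signed weights on actions. The norm $\|\cdot\|$ is the largest absolute value of an entry, and $1\{\cdot\}$ is an indicator. We often use the fact that adding to $u_i$ a function of the other players' actions changes no best response.

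Player $i$'s minmax payoff is $\underline v_i=\min_{\tau_{-i}}\max_{a_i}u_i(a_i,\tau_{-i})$, where the opponents mix independently. Let
$$F^*=\operatorname{int}\{y\in\operatorname{conv}u(A): y_i\ge\underline v_i\text{ for all }i\}.$$

A *bonus* is a function $r:A^T\to\mathbb R^n$. In the game $G(T,r)$, the players play $G$ for $T$ rounds, observe the realized actions after each round, and receive
$$\sum_{t=1}^Tu(a^t)+r(a^1,\dots,a^T).$$

Given a behavior strategy profile $\mu$ and a history $h$, let $w_h(a)$ be the expected payoff after $(h,a)$ from the later rounds and the bonus. By the one-shot deviation principle, $\mu$ is an SPE exactly when $\mu(h)$ is an NE of the *auxiliary game* $u+w_h$ for every $h$.

Throughout, $G$ has a unique NE $\sigma$, with supports $S_i$. We subtract constants so that $u(\sigma)=0$. Player $i$ *mixes* if $|S_i|\ge2$.

**Definition 1.** $G$ is *stable* if there are $C,\varepsilon_0>0$ such that $\|\mu(h)-\sigma\|\le C\|r\|$ for every $T$, every bonus with $\|r\|\le\varepsilon_0$, every SPE $\mu$ of $G(T,r)$, and every history $h$.

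**Definition 2.** $G$ is *steerable* if both of the following hold for every $\varepsilon>0$.

1. For every finite sequence of action profiles and all large $T$, some $G(T,r)$ with $\|r\|\le\varepsilon$ has an SPE that opens with this sequence with probability one.
2. For every $y\in F^*$ and all large $T$, some $G(T,r)$ with $\|r\|\le\varepsilon$ has an SPE with total payoff exactly $Ty$.

It is *uniquely steerable* if, in both parts, $r$ can be chosen so that $G(T,r)$ has no other SPE.

A steerable game is not stable, by part 1. The restriction to individually rational payoffs in part 2 is unavoidable, since player $i$ can always obtain $T\underline v_i-\|r\|$.

**Payoff sets.** Let $W_T^+(\varepsilon)$ be the set of SPE payoffs of the games $G(T,r)$ with $\|r\|\le\varepsilon$. Let $W_T(\varepsilon)$ be the subset obtained from those games that have exactly one SPE. For $T=0$ both sets are $[-\varepsilon,\varepsilon]^n$. They have three basic properties.

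- **(W1)** If $w:A\to W_T(\varepsilon)$ and $u+w$ has a unique NE, then its payoff lies in $W_{T+1}(\varepsilon)$.
- **(W2)** $W_T(\varepsilon)+W_{T'}(\varepsilon')\subseteq W_{T+T'}(\varepsilon+\varepsilon')$.
- **(W3)** $0\in W_T(\varepsilon)\subseteq W_{T+1}(\varepsilon)$.

For (W1), follow each first-round outcome $a$ by a bonus that yields $w(a)$. For (W2), play the two games in succession and add their bonuses. Taking $T'=0$ shows that any small error in a payoff can be absorbed by a slightly larger bonus. Property (W3) follows from (W2) and $0\in W_1(0)$. All three properties also hold for $W^+$, where (W1) applies to every NE of $u+w$.

**Regular equilibria.** Let $X_i$ be the space of vectors in $\mathbb R^{S_i}$ with sum zero. Let $\pi_i$ restrict a vector to $S_i$ and project it orthogonally onto $X_i$. A profile $\tau$ with supports $S_i$ makes every player indifferent on her support exactly when
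$$\pi_i\,u_i(\cdot,\tau_{-i})=0\qquad\text{for all }i.\tag{1}$$
Let $J$ be the derivative at $\sigma$ of the left sides of (1). It is a block matrix on $\bigoplus_iX_i$ with zero diagonal blocks.

The NE is *quasi-strict* if no action outside $S_i$ is a best response, for any $i$. It is *regular* if it is quasi-strict and $J$ is invertible. At a regular NE, the number of players who mix cannot be exactly one. Outside a closed set of games of Lebesgue measure zero, every NE is regular [14, 9].

**Lemma 1.** *If the unique NE $\sigma$ is regular, there is $b_0>0$ such that, for $\|w\|\le b_0$, the game $u+w$ has a unique NE. This NE is regular, has supports $S_i$, and is an analytic and Lipschitz function of $w$.*

*Proof.* The NE correspondence has a closed graph, so for small $w$ every NE of $u+w$ is close to $\sigma$. By quasi-strictness it has supports $S_i$, and so it solves (1) for $u+w$. By the analytic implicit function theorem, this system has exactly one solution near $\sigma$, and the solution is analytic in $w$. An NE exists by Nash's theorem and is regular by continuity. ∎

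## 3 Motivating Examples

### 3.1 Example Game where the Effect of a Bonus Triples in Every Round

**Example 1.** In the following inspection game, an employer chooses the row and a worker chooses the column. We leave the payoffs unnormalized.

| | Work | Shirk |
|---|---|---|
| **Inspect** | $(1,1)$ | $(-1,0)$ |
| **Trust** | $(2,1)$ | $(-2,2)$ |

In the unique NE both players mix equally, and the payoff is $(0,1)$.

Give the employer an extra $b$ after Inspect and $-b$ after Trust, where $|b|<1/2$. The NE is still unique and completely mixed. If the worker works with probability $1/2+s$, the employer's two actions yield $2s+b$ and $4s-b$. Hence $s=b$, and the employer's payoff is $3b$. The worker's payoff remains 1.

Now pay the employer a terminal bonus of $\varepsilon$ if she chose Trust an even number of times, and $-\varepsilon$ otherwise. Suppose $3^{T-1}\varepsilon<1/2$. By induction, her continuation payoff with $t$ rounds left is $\pm3^t\varepsilon$. The SPE is unique, and in the first round the worker works with probability $1/2+3^{T-1}\varepsilon$. For $T=30$ and $\varepsilon=7\cdot10^{-15}$, this is about $0.98$.

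Theorem 3 will show that other exponentially small bonuses bring the average payoff of the unique SPE arbitrarily close to the efficient point $(2,1)$.

### 3.2 Example Games where a Mixed Equilibrium Is Stable

**Example 2.** Consider matching pennies, or Jordan's 3-player version [17], which has $a_i\in\{-1,1\}$ and $u=(a_1a_2,\,a_2a_3,\,-a_3a_1)$. In both games the unique NE is uniform and regular. A player who mixes uniformly gets stage payoff 0, whatever the others do.

If $\|w\|\le\varepsilon\le b_0$, the NE of $u+w$ is completely mixed. Uniform mixing is therefore a best response, and each player's payoff lies in $[-\varepsilon,\varepsilon]$. By induction $W_T^+(\varepsilon)\subseteq[-\varepsilon,\varepsilon]^n$ for all $T$, so both games are stable by Lemma 1.

## 4 From Threats to a Folk Theorem with a Unique Equilibrium

A threat is a difference between two continuation payoffs. Yang and Rinard [26, Theorem 3] build threats from sums of differences of NE payoffs. We use the differences that arbitrarily small bonuses can create. Put
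$$W(\varepsilon)=\bigcup_TW_T(\varepsilon),\qquad \Gamma=\bigcap_{\varepsilon>0}\big(W(\varepsilon)-W(\varepsilon)\big),$$
and define $\Gamma^+\supseteq\Gamma$ in the same way from $W^+$. Player $i$ is *vulnerable* if some $z\in\Gamma$ has $z_i\ne0$. She is *weakly vulnerable* if some $z\in\Gamma^+$ has $z_i\neq0$.

**Theorem 1 ($n$-player, sufficient condition).** *Let $G$ have a unique NE. If every player is vulnerable, then $G$ is uniquely steerable. If every player is weakly vulnerable, then $G$ is steerable.*

The proof needs three lemmas.

**Lemma 2.**

*(a) $\Gamma$ is a closed subgroup of $\mathbb R^n$.*

*(b) For every compact $Z\subseteq\Gamma$ and every $\varepsilon>0$, there are $T$ and $c$ with $c+Z\subseteq W_T(\varepsilon)$.*

*(c) Let $w:A\to\Gamma$, and let $w^m:A\to\mathbb R^n$ converge to $w$. If each $u+w^m$ has a unique NE, with payoff $p^m$, and $p^m\to p$, then $p\in\Gamma$.*

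*The same holds for $\Gamma^+$ and $W^+$, where (c) allows any NEs of the games $u+w^m$.*

*Proof.* (a) The set $\Gamma$ is symmetric and contains 0. It is closed under addition by (W2), and under limits by (W2) with $T'=0$.

(b) Choose $z^1,\dots,z^N\in Z$ such that every point of $Z$ is within $\varepsilon/2$ of one of them. Choose $c^j$ such that $c^j$ and $c^j+z^j$ both lie in $W(\varepsilon/(2N))$, and put $c=\sum_jc^j$. By (W2) and (W3), all the points $c+z^j$ lie in $W_T(\varepsilon/2)$ for a common $T$. Now apply (W2) with $T'=0$.

(c) Apply (b) to $Z=w(A)\cup\{0\}$. For large $m$, the function $c+w^m$ takes values in $W_T(2\varepsilon)$, so $c+p^m\in W(2\varepsilon)$ by (W1). Hence both $c+p$ and $c$ lie in $W(3\varepsilon)$.

The arguments for $\Gamma^+$ are identical. ∎

Punishing a player may require her opponents to randomize. The usual method makes them indifferent, which creates many equilibria. The next lemma gives a punishment with only one.

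**Lemma 3.** *For every player $i$ and every $\eta>0$, there is a game $g$ on $A$ such that $g_i\ge u_i$ everywhere, $g$ has a unique NE, and player $i$ receives less than $\underline v_i+\eta$ in this NE.*

*Proof.* We fix some of the opponents' probabilities by large bets between them, and the rest by a zero-sum game against $i$.

*The game.* Choose completely mixed strategies $m=(m_l)_{l\ne i}$ with $\max_{a_i}u_i(a_i,m)<\underline v_i+\eta$. For each $l\ne i$, designate one action as her *default* and call the others *free*. Form disjoint pairs of free actions belonging to different players until no further pair can be formed. All unpaired free actions then belong to one player $j$. If there are none, choose any $j\ne i$.

Let $C\subsetneq A_j$ be the set of paired actions of $j$. Write $b'$ for the partner of a paired action $b$. For a profile $\tau$ and $b\in A_l$, put $\delta_b=\tau_l(b)-m_l(b)$.

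Set
$$g_i(a)=u_i(a)+\beta(a_i)+\gamma(a_j),$$
where $\beta,\gamma$ are small positive vectors. For each pair $\{b,b'\}$, one owner pays the other $M\delta_b\delta_{b'}$, where $M$ is large. The two owners are different players, so this is the expectation of a function on $A$. Player $j$ is the payer in all of her pairs, and she also receives $-g_i$. The players other than $i$ have no further payoffs.

*A linear program.* For small $\theta\in\mathbb R^C$, fix the strategies of the players outside $\{i,j\}$ by setting $\delta_{b'}=\theta_b$ for $b\in C$, and $\delta=0$ at their other free actions. Let $H(\theta)$ be the resulting matrix of $g_i$ on $A_i\times A_j$. Consider
$$\mathrm{LP}(\theta):\qquad\min\{t: H(\theta)q\le t\mathbf 1,\ q\in\Delta A_j,\ q(b)=m_j(b)\text{ for }b\in C\}.$$
Its dual variables are $x\in\Delta A_i$ and $\nu\in\mathbb R^C$. A triple $(q,x,\nu)$ is primal and dual optimal exactly when $q=m_j$ on $C$, $x$ maximizes $x^\top H(\theta)q$, and $q$ minimizes
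$$x^\top H(\theta)q+\sum_{b\in C}\nu_b\big(q(b)-m_j(b)\big)\tag{2}$$
over $\Delta A_j$.

The value of $\mathrm{LP}(0)$ is concave in $\gamma$, and each optimal $q$ is a supergradient. It is convex in $(\beta,m_j|_C)$, and each optimal $(x,\nu)$ gives a subgradient $(x,-\nu)$. Finite convex functions are differentiable almost everywhere. By Fubini's theorem, an arbitrarily small change of $\beta,\gamma,m_j$ therefore makes the primal and dual solutions both unique. Fix such a choice.

Shift $t$ to be positive and put the program in standard form. Its equality constraints are independent because $C\ne A_j$. Every solvable linear program has a strictly complementary pair of solutions [12], so our unique pair is strictly complementary. The columns of the positive primal variables are independent, by primal uniqueness. They span, by dual uniqueness and strict complementarity.

These columns thus form a basis with positive basic variables and positive nonbasic reduced costs. Both properties persist under small changes of the matrix. Hence, on some ball $\|\theta\|\le\theta_0$, the solutions $q(\theta),x(\theta),\nu(\theta)$ are unique and Lipschitz in $\theta$. None of this depends on $M$.

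*The equilibria.* Let $\tau$ be an NE of $g$. Let $M\phi_l$ be player $l$'s net receipts from the pairs, so that $\sum_{l\ne i}\phi_l=0$. Let $\kappa>0$ be the smallest probability in $m$. Let $d_l$ be the maximum of $|\delta_{b'}|$ over $l$'s paired actions $b$, or 0 if she has none.

Player $l$ can obtain receipts $M\kappa d_l$. To do so she starts from $m_l$ and, if $d_l>0$, moves mass $\kappa$ between a suitable paired action and her default. Therefore
$$\phi_l\ge\kappa d_l\quad(l\ne i,j),\qquad \phi_j\ge\kappa d_j-2\|g_i\|/M.$$
Summing shows that $\delta_b=O(1/M)$ for every paired action $b$.

All free actions of a player $l\notin\{i,j\}$ are paired, so for large $M$ she is completely mixed. Her indifference between a free action $b$ and her default gives $\delta_{b'}=0$. Consequently $\tau_j=m_j$ on $C$, and the players outside $\{i,j\}$ use the strategies described by some $\theta=O(1/M)$.

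Player $j$'s payoff is the negative of (2), with $x=\tau_i$ and $\nu=M\theta$. The best-response conditions of $i$ and $j$ thus say that $(\tau_j,\tau_i,M\theta)$ is optimal for $\mathrm{LP}(\theta)$. Hence
$$\tau_j=q(\theta),\qquad\tau_i=x(\theta),\qquad M\theta=\nu(\theta).$$
When $M$ exceeds the Lipschitz constant of $\nu$, the last equation has at most one solution with $\|\theta\|\le\theta_0$. Since an NE exists, it is unique.

Player $i$ receives the value of $\mathrm{LP}(\theta)$, which is at most the largest entry of $H(\theta)m_j$. This is below $\underline v_i+\eta$ when the perturbations are small and $M$ is large. ∎

The next lemma adapts the tangent half-space argument of [10], used for finite horizons in [15], so that every auxiliary game has a unique NE. Write $|\cdot|$ for the Euclidean norm and $B(c,R)$ for the closed Euclidean ball.

**Lemma 4.** *For every $y\in F^*$ there are $R,d>0$ with the following property. For any $\varepsilon$, $T_0$ and $c$, if $B(c,R)\subseteq W_{T_0}(\varepsilon)$, then $Ty\in W_T(\varepsilon)$ for all $T\ge T_0+|c-T_0y|/d$. The same holds for $W^+$.*

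*Proof.* Choose $d$ with $B(y,2d)\subseteq F^*$. We claim that for each unit vector $\lambda$ there is a game $g$ with a unique NE, of payoff $p$, such that
$$v(a):=u(a)-g(a)+p-y\quad\text{satisfies}\quad\lambda\cdot v(a)>2d\ \text{ for all }a.\tag{3}$$

Let $e_i$ be the $i$-th coordinate vector. If $\lambda=-e_i$, use Lemma 3 and the inequality $y_i-\underline v_i>2d$.

Otherwise $1+\lambda_i>0$ for all $i$. Let $a^*$ maximize $\lambda\cdot u$, and put
$$g(a)=u(a)-M\sum_i1\{a_i\ne a_i^*\}(e_i+\lambda).$$
For large $M$, each $a_i^*$ is strictly dominant, so $p=u(a^*)$. We have $\lambda\cdot(u-g)\ge0$ and $\lambda\cdot(p-y)>2d$. This proves the claim.

Condition (3) is open in $\lambda$, so finitely many games cover the unit sphere. Let $L$ bound $|v(a)|$ for these games, and set $R=\max\{L,L^2/(2d)\}$.

Suppose that $B(c,R')\subseteq W_t(\varepsilon)$ with $R'\ge R$. Take a point $c+y+s\lambda$ with $|\lambda|=1$ and $0\le s\le R'+d$. Using a game that satisfies (3) for $\lambda$, put $w(a)=c+s\lambda-v(a)$. Then
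$$|w(a)-c|^2\le s^2-4sd+L^2\le R'^2.$$
The last inequality holds at $s=0$ and at $s=R'+d$, and hence in between by convexity.

The game $u+w$ equals $g$ plus a constant vector, and its unique NE has payoff $c+y+s\lambda$. By (W1), $B(c+y,R'+d)\subseteq W_{t+1}(\varepsilon)$.

Iterating gives $B(c+ty,R+td)\subseteq W_{T_0+t}(\varepsilon)$. This ball contains $(T_0+t)y$ once $td\ge|c-T_0y|$. ∎

*Proof of Theorem 1.* Suppose every player is vulnerable. Since $\Gamma$ is a group, for each $i$ there is $z^i\in\Gamma$ with $z^i_i<-2\|u\|$. For $a^*\in A$, define
$$w^{a^*}(a)=\sum_i1\{a_i\ne a_i^*\}\,z^i.$$
In $u+w^{a^*}$, each $a_i^*$ is strictly dominant.

*Openings.* Let $a^1,\dots,a^N$ be the desired opening. For a history $h=(b^1,\dots,b^N)$, put $z(h)=\sum_tw^{a^t}(b^t)\in\Gamma$. By Lemma 2(b) and (W3), for large $T$ there is $c$ such that $c+z(h)\in W_{T-N}(\varepsilon)$ for all $h$. After $h$, use a bonus that yields this payoff in a unique SPE. By backward induction, every auxiliary game in round $t\le N$ is $u+w^{a^t}$ plus a constant. So the SPE is unique and has the desired opening.

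*Payoffs.* We may assume $F^*\ne\emptyset$. We show that $\Gamma=\mathbb R^n$. Lemma 2(c), applied to $w^{a^*}$, gives $u(a^*)\in\Gamma$ for every $a^*$. Thus $\Gamma$ spans $\mathbb R^n$ and contains a lattice of full rank.

Let $z\in\Gamma$ satisfy $z_1>0>z_2$. For each of players 1 and 2, let $D_i$ consist of two actions, labeled heads and tails. For each other player, let $D_i$ consist of one action. For a large integer $M$, define
$$g(a)=1\{a_1,a_2\text{ are both heads or both tails}\}\,z+M\sum_i1\{a_i\notin D_i\}\,z^i.$$
The actions outside $D_i$ are strictly dominated, and what remains is matching pennies. So $g$ has a unique NE, with payoff $z/2$. Since $g-u$ takes values in $\Gamma$, Lemma 2(c) gives $z/2\in\Gamma$.

The lattice contains some $z'$ with $z'_1>0>z'_2$. For large $M$, any $z\in\Gamma$ is the difference of $z+Mz'$ and $Mz'$, and both have this sign pattern. Hence $\Gamma$ is closed under halving. It is therefore dense, and being closed it equals $\mathbb R^n$.

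By Lemma 2(b), some $W_{T_0}(\varepsilon)$ contains a ball of the radius required in Lemma 4. That lemma completes the proof of unique steerability. The same argument with $\Gamma^+$ and $W^+$ proves the second statement. ∎

In applications it will be enough to reach all players but one.

**Lemma 5.** *Suppose $\sigma$ is regular and player $k$ mixes. Then there is $a^*\in A$ such that $a_k^*$ is a best response to $a^*_{-k}$ and $u_k(a^*)\ne0$. If all players other than $k$ are vulnerable, so is $k$.*

*Proof.* If there were no such $a^*$, then $u_k\le0$ on $A$. Since $u_k(\sigma)=0$, we would have $u_k=0$ on $\prod_iS_i$. The $k$-th block row of $J$ would vanish, contrary to regularity.

For $i\ne k$, choose $z^i\in\Gamma$ with $z_i^i<-2\|u\|$, and put $w(a)=\sum_{i\ne k}1\{a_i\ne a^*_i\}z^i$. Obtain $w^m$ from $w$ by charging player $k$ the amount $1/m$ whenever $a_k\ne a_k^*$. Then $a^*$ is the unique NE of $u+w^m$. By Lemma 2(c), $u(a^*)\in\Gamma$. ∎

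## 5 The 2-Player Case

In this section $n=2$, and $j$ denotes the opponent of $i$. Player $i$ is *secure* if some $x\in\Delta S_i$ satisfies $u_i(x,a_j)\ge u_i(\sigma)$ for all $a_j\in S_j$. Both players are secure if $\sigma$ is pure, or if $G$ is zero-sum.

**Theorem 2 (2-player, complete classification).** *Let $G$ be a 2-player game with a unique NE. If both players are secure, then $G$ is stable. Otherwise $G$ is uniquely steerable.*

We first attach an amplification factor to each player. The regularity statement below is known [16, 21], and we include the short argument.

**Lemma 6.** *The NE $\sigma$ is regular. For each $i$ there is a unique $x_i\in\mathbb R^{S_i}$ such that*
$$\sum_{a_i\in S_i}x_i(a_i)=1,\qquad u_i(x_i,a_j)=0\ \text{ for all }a_j\in S_j.\tag{4}$$
*Player $i$ is secure if and only if $x_i\ge0$.*

*Proof.* Every 2-player game has a quasi-strict NE [21], so $\sigma$ is quasi-strict. If the block $J_{12}$ had a nonzero kernel vector $e$, then $(\sigma_1,\sigma_2+se)$ would be a second NE for small $s\neq0$. Thus $J_{12}:X_2\to X_1$ is injective. The same holds for $J_{21}$, so both are bijective and $\sigma$ is regular.

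Let $U$ be the matrix of $u_i$ on $S_i\times S_j$. Since $U\sigma_j=0$, its column space is $UX_j$. The map $\pi_iU=J_{ij}$ is a bijection from $X_j$ to $X_i$. So the column space is a hyperplane that does not contain the all-ones vector. Its normal, scaled to have sum 1, is the unique solution of (4).

If $x_i\ge0$, then $i$ is secure. Conversely, suppose $x\in\Delta S_i$ gives at least 0 against every action in $S_j$. Since $u_i(x,\sigma_j)=0$, it gives exactly 0 against each of them. Hence $x=x_i$. ∎

Define
$$\rho_i=\sum_{a_i\in S_i}|x_i(a_i)|,\qquad\rho=\max\{\rho_1,\rho_2\}.$$
Then $\rho_i\ge1$, with equality exactly when $i$ is secure. In Example 1, $x_1=(2,-1)$ and $\rho=3$.

**Lemma 7.** *Let $b_0$ be as in Lemma 1.*

*(a) If $\rho^{T-1}\|r\|\le b_0$, then every SPE of $G(T,r)$ has $\|w_h\|\le\rho^{T-1}\|r\|$ at every history.*

*(b) If $[-b,b]\times\{0\}\subseteq W_T(\varepsilon)$, then $[-b',b']\times\{0\}\subseteq W_{T+1}(\varepsilon)$, where $b'=b+(\rho_1-1)\min\{b,b_0\}$.*

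*Proof.* Let $\|w\|\le b_0$, and let $\tau$ be the NE of $u+w$, with payoff $p$. For each $a_i\in S_i$ we have $p_i=u_i(a_i,\tau_j)+w_i(a_i,\tau_j)$. Multiply by $x_i(a_i)$ and sum. By (4),
$$p_i=\sum_{a_i\in S_i}x_i(a_i)\,w_i(a_i,\tau_j).\tag{5}$$
Hence $\|p\|\le\rho\|w\|$, and (a) follows by backward induction.

For (b), let $d=\min\{b,b_0\}$. For $|s|\le d$ and $|z|\le b-d$, put
$$w(a)=\big(z+s\operatorname{sign}x_1(a_1),\,0\big),$$
with sign 0 outside $S_1$. These vectors lie in $W_T(\varepsilon)$. The constant $z$ does not affect incentives, so $u+w$ has a unique NE. By (5), its payoff is $(z+\rho_1s,0)$. These payoffs fill the required interval. ∎

*Proof of Theorem 2.* If both players are secure, then $\rho=1$, and Lemmas 7(a) and 1 give stability.

Otherwise, say $\rho_1>1$. By Lemma 7(b), $(1,0)\in W(\varepsilon)$ for every $\varepsilon>0$, so player 1 is vulnerable. Player 1 mixes, and by regularity so does player 2. Lemma 5 shows that player 2 is vulnerable, and Theorem 1 applies. ∎

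The same constructions show how small the bonus can be. No pure profile is an NE of an unstable game, so the first part below measures the cost of a fixed amount of local suboptimality.

**Theorem 3 (2-player, size of the bonus).** *Let $G$ be a 2-player game with a unique NE in which some player is not secure.*

1. *Let $\varepsilon_T$ be the infimum of $\|r\|$ over bonuses for which some SPE of $G(T,r)$ prescribes a pure action profile at some history. Then $\varepsilon_T=\Theta(\rho^{-T})$.*
2. *For every $y\in F^*$ there is $c>0$ such that, for all large $T$, some $G(T,r)$ with $\|r\|\le e^{-cT}$ has a unique SPE, and its payoff is $Ty$.*

*Proof.* Say $\rho=\rho_1$. For an integer $t\ge1$, put $\varepsilon=b_0\rho^{-t}$. Constants below do not depend on $t$. By Lemma 7(b), for every $L$ there is $N_L$ such that
$$[-L,L]\times\{0\}\subseteq W_{t+N_L}(\varepsilon).\tag{6}$$

*Part 1.* If $\|r\|\le b_0\rho^{1-T}$, then by Lemmas 7(a) and 1 the supports are $S_1,S_2$ at every history. So $\varepsilon_T\ge b_0\rho^{1-T}$.

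For the upper bound, take $a^*$ from Lemma 5 with $k=2$, fix $L>2\|u\|$, and put
$$w(a)=\big(-L\,1\{a_1\ne a_1^*\},\ -\varepsilon\,1\{a_2\ne a_2^*\}\big).$$
This function takes values in $W_{t+N_L}(2\varepsilon)$, and $a^*$ is the unique NE of $u+w$. Hence $\varepsilon_{t+N_L+1}\le2b_0\rho^{-t}$.

*Part 2.* The last construction shows that $u(a^*)\in W_{O(t)}(2\varepsilon)$. Take $R$ from Lemma 4. Fix a positive integer $N$ such that $\beta=Nu_2(a^*)$ has $|\beta|\ge2R$. Add $N$ copies of $u(a^*)$ by (W2), and cancel the first coordinate by (6). Then $(0,0)$ and $(0,\beta)$ both lie in $W_{O(t)}(C\varepsilon)$ for a constant $C$.

Fix an action of player 1 that has probability $q\in(0,1)$ under $\sigma$. Suppose $(0,s)$ and $(0,s')$ lie in $W_T(C\varepsilon)$. Continue with the first if player 1 takes this action, and with the second otherwise. This changes no best response, so
$$(0,\,qs+(1-q)s')\in W_{T+1}(C\varepsilon).$$
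Apply this to all consecutive points obtained so far between $0$ and $\beta$. Each round multiplies the largest gap by at most $\max\{q,1-q\}$. After $O(t)$ rounds, all gaps are at most $\varepsilon$, and (W2) fills them.

Adding $[-R,R]\times\{0\}$ by (6) gives
$$B\big((0,\beta/2),R\big)\subseteq W_{O(t)}\big((C+2)\varepsilon\big).$$
By Lemma 4, there is a constant $C'$ such that $Ty\in W_T((C+2)b_0\rho^{-t})$ whenever $T\ge C't$. Take $t=\lfloor T/C'\rfloor$. ∎

## 6 Generalization to $n$-Player Games

With three or more players, a change in one player's incentives also moves the payoffs of third parties. These side effects can accumulate even when that player's own continuation payoff stays small.

**Theorem 4 ($n$-player, generic classification).** *Fix $n\ge3$ and action sets with at least two actions each. There is a closed set of games of Lebesgue measure zero outside which the following holds for every game $G$ with a unique NE.*

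1. *If the NE is pure, $G$ is stable.*
2. *If the NE is not pure, $G$ is steerable.*
3. *If at least three players mix, $G$ is uniquely steerable.*

Assume that $\sigma$ is regular, and let $K$ be a nonempty set of players. For small $\xi=(\xi_k)_{k\in K}$ with $\xi_k\in\mathbb R^{A_k}$, let $\sigma^\xi$ be the unique NE when each $k\in K$ receives the extra payoff $\xi_k(a_k)$. Define
$$\Phi(\xi)=u(\sigma^\xi),\qquad\Phi_K=(\Phi_k)_{k\in K}.$$
By Lemma 1, $\Phi$ is analytic near 0, and $\Phi(0)=0$.

**Lemma 8.** *Suppose the derivative $D\Phi_K(0)$ maps onto $\mathbb R^K$. If $\Phi_i$ does not agree near 0 with any linear combination of the $\Phi_k$, $k\in K$, then player $i$ is vulnerable.*

*Proof.* *Step 1: paying for incentives from an account.* A *plan* for $T$ rounds chooses a small $\xi^t$ in round $t$, as a function of the earlier actions of the players in $K$. Define an account $z^t\in\mathbb R^K$ by $z^0=0$ and
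$$z_k^t=z_k^{t-1}-\Phi_k(\xi^t)+\xi_k^t(a_k^t)-\xi_k^t\big(\sigma_k^{\xi^t}\big).\tag{7}$$
Pay the bonus $z_k^T$ to each $k\in K$, and pay nothing to the others.

We claim that the resulting game has a unique SPE, which plays $\sigma^{\xi^t}$ in round $t$. The backward induction hypothesis is that, after round $t$, each $k\in K$ has continuation payoff $z_k^t$, and the other players' continuation payoffs depend only on the actions taken by $K$. This holds for $t=T$.

In the auxiliary game of round $t$, each $k\in K$ then receives $u_k+\xi_k^t(a_k)$ plus a constant. Every other player receives her stage payoff plus a function of $a_K$. So the unique NE is $\sigma^{\xi^t}$. By (7), it gives $k$ the payoff $z_k^{t-1}$. The other players' payoffs depend only on the earlier actions of $K$. This proves the claim.

*Step 2: a cycle that nearly restores the account.* Let $P$ be a linear right inverse of $D\Phi_K(0)$, and put
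$$\Lambda=D\Phi(0)P,\qquad f=\Phi-\Lambda\Phi_K.$$
Then $\Phi_K(P\zeta)=\zeta+O(\|\zeta\|^2)$ and $f(P\zeta)=O(\|\zeta\|^2)$. By hypothesis, $f_i$ is not identically zero near 0.

Fix a small $\xi$. A *cycle* has $m+1$ rounds. The first round uses $\xi$ and changes the account by some vector $\zeta$. Each of the next $m$ rounds uses $P\zeta/m$. Let $Z$ be the total change of the account over the cycle. By (7), there is a constant $C$, independent of $m$ and $\xi$, such that
$$\|Z\|\le C\|\xi\|\quad\text{on every history.}\tag{8}$$

In equilibrium, conditionally on $\zeta$, the vector $Z$ is the sum of two parts. The first is $\zeta-m\Phi_K(P\zeta/m)=O(1/m)$. The second is a sum of $m$ independent terms, each with mean zero and size $O(1/m)$. Hence $\mathbb E\|Z\|=O(m^{-1/2})$.

Equation (7) also gives $\mathbb EZ=-\mathbb E\sum_t\Phi_K(\xi^t)$. The expected sum of the stage payoffs in a cycle is therefore
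$$\mathbb E\sum_t\Phi(\xi^t)=\mathbb E\sum_tf(\xi^t)-\Lambda\,\mathbb EZ=f(\xi)+O(m^{-1/2}).\tag{9}$$

*Step 3: repeating the cycle on the same budget.* Let $C\|\xi\|\le\varepsilon$, and fix $N$. Run $N$ cycles, with one exception: if the account has norm greater than $\varepsilon$ at the end of a cycle, use $\xi^t=0$ in all remaining rounds. This freezes the account. By (8), the bonus has norm at most $2\varepsilon$ on every history.

Let $m\to\infty$ with $N$ fixed. The expected bonus tends to 0, and by Markov's inequality so does the probability of freezing. Whether a cycle is run is decided before it starts, so (9) applies to each cycle conditionally on its being run. The SPE payoff thus tends to $Nf(\xi)$. By (W2),
$$Nf(\xi)\in W(3\varepsilon)\qquad\text{for every integer }N\ge0.\tag{10}$$

*Step 4: conclusion.* Let $E$ be the linear span of the values of $f$ on a small ball around 0. By analyticity, $E$ does not depend on the radius. It contains a vector whose $i$-th coordinate is nonzero.

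Given $\varepsilon$, choose a basis of $E$ consisting of vectors $f(\xi)$ that have norm at most $\varepsilon$ and satisfy (10). Every $z\in E$ is within $n\varepsilon$ of an integer combination of this basis. Separate the positive and negative coefficients and apply (W2). This gives $z\in W(4n\varepsilon)-W(4n\varepsilon)$. Since $\varepsilon$ was arbitrary, $E\subseteq\Gamma$. ∎

To apply Lemma 8, we need a player whose incentives move the strategies of at least two others.

**Lemma 9.** *Let $\mathcal J$ be the space of block matrices with zero diagonal blocks on a direct sum of $m\ge3$ nonzero finite-dimensional spaces. Suppose $\mathcal J$ contains an invertible matrix. Then there is an index $k$ such that, for all $J$ in a dense subset of $\mathcal J$, the inverse $Q=J^{-1}$ exists and every block $Q_{lk}$ is nonzero.*

*Proof.* The entries of $Q$ are rational functions on $\mathcal J$. Call $(l,k)$ *live* if $Q_{lk}$ is not identically zero. All live blocks are nonzero on a common dense set, and every row and column contains a live block. It suffices to find a column in which all blocks are live.

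Suppose $(l,k)$ is not live. Differentiate $Q_{lk}$ in the direction of a matrix whose only nonzero block is $E$, in position $(p,q)$ with $p\ne q$. This gives $Q_{lp}EQ_{qk}=0$ for every $E$. So $(l,p)$ and $(q,k)$ can both be live only if $p=q$. Hence there is an index $p$ such that $(l,p)$ is the only live block of row $l$, and $(p,k)$ is the only live block of column $k$.

Suppose now that every column contains a block that is not live. Then every column has exactly one live block. Fix a column $k$, with live block $(p,k)$. Since $m\ge3$, it contains two distinct blocks $(l,k)$ and $(l',k)$ that are not live. Then $(l,p)$ and $(l',p)$ are both live, so column $p$ has two live blocks. This is a contradiction. ∎

*Proof of Theorem 4.* By [14, 9], we may assume that $\sigma$ is regular.

**Pure equilibria.** Suppose $\sigma$ is a pure profile $a^*$. For $\|w\|\le b_0$, the only NE of $u+w$ is $a^*$, and its payoff is $w(a^*)$. By backward induction, when $\|r\|\le b_0$ every SPE plays $a^*$ at every history. This proves part 1.

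Let $\mathcal U$ be the set of games whose NE is unique, regular and not pure. By Lemma 1, $\mathcal U$ is open and the supports are locally constant on it. Consider the following conditions.

- **(A)** At least three players mix. For some mixing player $k$, the hypotheses of Lemma 8 hold with $K=\{k\}$ for every $i\ne k$.
- **(B)** Exactly two players mix. With $K$ the set of these two players, the hypotheses of Lemma 8 hold for some $i\notin K$. Moreover, there is a profile $\tau$ with $\tau_i$ pure in which every $h\ne i$ plays a best response and $u_h(\tau)\ne u_h(\sigma)$.

**The conditions are sufficient.** Under (A), Lemmas 8 and 5 show that all players are vulnerable. By Theorem 1, $G$ is uniquely steerable.

Under (B), Lemma 8 gives $z\in\Gamma$ with $z_i<-2\|u\|$. The profile $\tau$ is an NE of $u+1\{a_i\ne\tau_i\}z$, with payoff $u(\tau)$. By Lemma 2(c), $u(\tau)\in\Gamma^+$. So all players are weakly vulnerable, and $G$ is steerable.

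**The conditions hold generically.** Membership in $\mathcal U$ and conditions (A) and (B) are first-order statements about the payoffs over the real field. By the Tarski–Seidenberg theorem, they define semialgebraic sets. A semialgebraic set with empty interior has a closure of measure zero [6]. It therefore suffices to show that every game in $\mathcal U$ can be made to satisfy (A) or (B) by an arbitrarily small perturbation. All the perturbations below preserve $\sigma$ and the normalization $u(\sigma)=0$.

*Case 1: at least three players mix.* Let $E$ be a small block matrix with zero diagonal blocks, indexed by the mixing players. Extend each block linearly to a map $\mathbb R^{A_j}\to\mathbb R^{A_l}$, and add to $u_l$ the function
$$\sum_{j\ne l}\big\langle\tau_l-\sigma_l,\ E_{lj}(\tau_j-\sigma_j)\big\rangle.$$
This function is affine in each player's strategy and vanishes when $\tau_{-l}=\sigma_{-l}$. So $\sigma$ remains the unique NE, and $J$ becomes $J+E$. By Lemma 9, we may assume that all blocks in some column $k$ of $Q=J^{-1}$ are nonzero.

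Take $K=\{k\}$. Differentiating the indifference equations shows that the derivative of $\sigma_l^\xi$ at 0 is $-Q_{lk}\pi_k$. We can thus choose two distinct mixing players $j,l\ne k$, and actions $b_j\in S_j$ and $b_l\in S_l$, such that
$$\alpha_j=\tau_j(b_j)-\sigma_j(b_j),\qquad\alpha_l=\tau_l(b_l)-\sigma_l(b_l)\tag{11}$$
have nonzero derivatives at $\xi=0$ along $\tau=\sigma^\xi$.

Every player $i$ has at least one of $j,l$ as an opponent. Add to $u_i$ a small multiple of the corresponding function in (11). This leaves $\sigma^\xi$ unchanged, and it lets us assume that $D\Phi_i(0)\ne0$ for every $i$, including $k$.

Finally, add $\theta\alpha_j\alpha_l$ to $u_k$, which again leaves $\sigma^\xi$ unchanged. As a function of $\xi$, the product $\alpha_j\alpha_l$ is not identically zero, and its derivative at 0 vanishes. Suppose that for some $i\ne k$,
$$\Phi_i=c\,(\Phi_k+\theta\alpha_j\alpha_l)\quad\text{near }0.$$
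Comparing derivatives determines $c\ne0$ independently of $\theta$. So for each $i$, such an identity holds for at most one $\theta$. Any other small $\theta$ gives (A).

*Case 2: exactly two players $j,l$ mix.* Take $K=\{j,l\}$, and define $\alpha_j,\alpha_l$ by (11) for any $b_j\in S_j$ and $b_l\in S_l$. Since $J$ is invertible, the derivative of $\xi\mapsto(\sigma_j^\xi,\sigma_l^\xi)$ at 0 maps onto $X_j\oplus X_l$.

By indifference, the derivative of $u_j$ at $\sigma$ vanishes on $X_j$, and that of $u_l$ vanishes on $X_l$. Add small multiples of $\alpha_l$ to $u_j$ and of $\alpha_j$ to $u_l$, so that each derivative is nonzero on the other space. Then $D\Phi_K(0)$ is onto.

Choose $i\notin K$. The three functions $\alpha_j,\alpha_l,\alpha_j\alpha_l$ of $\xi$ are linearly independent near 0, so one of them lies outside the span of $\Phi_j,\Phi_l$. Adding a suitable small multiple of it to $u_i$ gives the remaining hypothesis of Lemma 8.

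Choose $b\in A_i\setminus S_i$. Let $\tau$ consist of $b$ and an NE of the game among the other players when $i$ plays $b$. Add a small multiple of $1\{a_i=b\}$ to each $u_h$ with $h\ne i$, so that $u_h(\tau)\ne0$. This changes neither the best responses nor $\Phi$. Hence (B) holds. ∎

**Remark.** The exceptional set cannot be dropped, since Jordan's game in Example 2 is stable. Almost every game near it is uniquely steerable. Two questions are not settled here: whether uniqueness can be obtained when $n\ge3$ and exactly two players mix, and how fast the bonus can decrease with $T$ when $n\ge3$.

**Remark.** The existence statements also have versions without history-dependent payoffs. An SPE of $G(T,r)$ is a profile of the unperturbed game in which no player can gain more than $2\|r\|$ in total, in any subgame. Alternatively, append one round in which each player $i$ chooses whether player $i+1$ (mod $n$) receives $\varepsilon$ or $-\varepsilon$. Every profile of that round is an NE, and its payoffs fill $[-\varepsilon,\varepsilon]^n$. The exact SPE payoffs of this extended game are therefore $W_T^+(\varepsilon)$. The uniqueness statements require a bonus tailored to the target.

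## 7 Related Work

The finite-horizon folk theorems of Benoît and Krishna [5], Smith [24], Gossner [13], and Hörner and Renault [15] start from multiplicity of equilibrium payoffs. Yang and Rinard [26] determine exactly when such multiplicity leads to off-Nash play in 2-player games, and they ask how the answer depends on mixed strategies and on the horizon. We treat stage games with a unique NE, for which these results provide no threats.

The closest earlier works are those of Chou and Geanakoplos [7] and Conlon [8]. They show that a very small commitment or departure from optimality can grow, backward through time, into substantial cooperation. Both study smooth games with continuous actions. Near an interior equilibrium of such a game, a change of actions has a first-order effect on opponents and creates only a second-order temptation to deviate. This does not carry over to finite games with unobserved mixing, where exact indifference requires first-order incentives. Indeed, Theorem 2 shows that amplification can fail at a mixed equilibrium, and identifies exactly when. Our results also make the resulting SPE unique, in the cases stated above.

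Other approaches use different perturbations. Radner [22] allows an error in average payoffs, so the total error can grow with $T$. Kandori [18] uses terminal payments, and Salizzoni et al. [23] fund them by refundable deposits. These payments are large enough to deter deviations directly. Kreps et al. [19] and Fudenberg and Maskin [11] introduce a small probability of very different preferences. All of these methods can sustain cooperation in the prisoner's dilemma, which is stable in our sense.

Weinstein and Yildiz [25] select equilibria of infinitely repeated games uniquely by perturbing belief hierarchies. Abreu and Matsushima [1] obtain unique outcomes with small fines in a mechanism chosen by the designer. Here information is complete and the stage game is fixed.

Several tools come from earlier work. The recursion (W1) follows Abreu, Pearce and Stacchetti [2], and the geometry of Lemma 4 follows [10, 15]. The halving step in Theorem 1 is a jointly controlled lottery [4]. Mixed equilibria that yield only maximin payoffs were discussed by Aumann and Maschler [3]; security is this property on the equilibrium supports. V. L. Kreps [20] studied games with a prescribed unique NE. Lemma 3 has the further constraint that the punished player's payoffs may only be raised, while her equilibrium payoff must stay near her minmax.
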